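\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Learning Shuffle Ideals of Bounded Spread with Membership Queries Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Shuffle Ideals of Bounded Spread}
\institute{}
\maketitle

\begin{abstract}
This paper concerns exact learning of shuffle ideals whose generators differ in length by at most a constant $k$. Mousawi, San Pietro, and Zilles showed that polynomially many contrastive queries suffice for this task, and left open whether membership queries suffice when $k=0$.

We show that they suffice for every $k$. An ideal with $m$ generators of length at most $n$ can be learned deterministically from $\tilde O(mn^{\max\{k,1\}})$ membership queries, and the exponent of $n$ in this bound cannot be lowered. A randomized learner runs in polynomial time and, for $k=0$, is nearly optimal as well. If the permitted difference in length is unbounded, then even contrastive queries do not allow for efficient learning.
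\end{abstract}

\section{Introduction}

Regular languages can be identified efficiently by a learner that has both membership and equivalence queries at its disposal~\cite{Ang87}. Since equivalence queries are hard to answer, it is natural to ask for which subclasses they can be dispensed with. The main obstacle is that a learner without them must convince itself that no part of the target has been overlooked.

We study this question for \emph{shuffle ideals}. The ideal $SI(U)$ is the set of words that have some member of the finite set $U$, called a generator, as a scattered subword. Angluin et al.~\cite{AAEK} considered learning a single generator from random examples. Matsumoto and Shinohara~\cite{MS} showed that one generator can be learned from membership queries, and any number of generators from membership and equivalence queries.

The work closest to ours is by Mousawi, San Pietro, and Zilles~\cite{MSZ}. They proved that polynomially many membership queries suffice for exactly two generators, or for at most two generators of equal length, but not for exactly three generators. To handle more generators, they turned to \emph{contrastive queries}~\cite{MSSCZ}, whose answers include a nearest word with the opposite label. Under a shortlex distance, $O(|U|^2)$ such queries suffice if all generators have the same length \cite[Theorem~8]{MSZ}. Polynomially many suffice if the lengths differ by at most a constant $k$ \cite[Theorem~9]{MSZ}. Whether membership queries suffice in the equal-length case was left open.

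We remove the contrastive examples from both theorems. Let $m$ be the number of generators and $n$ their maximum length, neither of which is known to the learner. Our main result, Theorem~\ref{thm:main}, gives a deterministic learner that asks
\[
O\bigl(m\,n^{\max\{k,1\}}\log^4(2mn)\bigr)
\]
membership queries. For $k\le1$, this is nearly linear in the size of the target, and matches the information-theoretic bound up to the logarithmic factor. For $k\ge2$, we prove a lower bound of $\Omega(mn^k)$, with $m=\Theta(n^2)$. This lower bound persists for contrastive queries under the shortlex and edit distances. The deterministic learner finds its queries by exhaustive search, so we also give a randomized polynomial-time learner, which asks $\tilde O(mn^{k+1})$ queries.

Behind these results lies a construction of small \emph{universal sets}. These were introduced in~\cite{MSZ} as a generalization of nearly universal words~\cite{FHHMN}, and the question of when small ones can be constructed was posed there. Our idea is to insert random letters into an unknown generator until a known generator appears. Just before this happens, the word is a useful query. Just afterwards, it is almost as likely to have been grown from the known generator, so the learner can produce it.

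Universal sets resemble the independent covering families with which Angluin and Chen~\cite{AC} learn hypergraphs whose edges have nearly equal size, and our lower bounds adapt their hard instances to words. Their upper bounds do not carry over: they are exponential in the edge size, and a single generator can occupy exponentially many sets of positions in a word. Other borrowed techniques are credited where they are used.

\section{Preliminaries}

We fix an alphabet $\Sigma$ with $q\ge2$ letters and an integer $k\ge0$, and put $\kappa=\max\{k,1\}$. Constants in asymptotic notation depend only on $q$ and $k$, and $\tilde O$ hides powers of $\log(2mn)$. We write $y(i)$ for the $i$th letter of a word $y$, and $y-i$ for the word obtained by deleting that letter. The bracket $[E]$ is $1$ if the statement $E$ holds and $0$ otherwise.

\subsection{Shuffle Ideals}

We write $v\sqsubseteq y$, and say that $y$ \emph{covers} $v$, if $v$ results from $y$ by deleting zero or more letters. Let $SI(v)=\{y\mid v\sqsubseteq y\}$ and $SI(U)=\bigcup_{u\in U}SI(u)$. Targets have the form $SI(U)$, where $U\subseteq\Sigma^+$ is finite and non-empty, and no member of $U$ covers another. The generators are thus the $\sqsubseteq$-minimal words of the target.

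The \emph{size} of the target is $\|U\|=\sum_{u\in U}|u|$, its \emph{order} is $\max_{u\in U}|u|$, and its \emph{spread} is $\max_{u\in U}|u|-\min_{u\in U}|u|$. Let $\mathcal L_k$ be the class of shuffle ideals of spread at most $k$. As in~\cite{MSZ}, a set $S$ is \emph{$(\Sigma^n\setminus W)$-universal} if $S\cap SI(W)=\emptyset$ and each word in $\Sigma^n\setminus SI(W)$ is covered by a member of $S$.

\subsection{Query Learning}

A \emph{membership query} $x$ reveals whether $x$ lies in the target $L$. A \emph{contrastive query} w.r.t.\ a distance function $d$ also returns a word $x'$ that minimizes $d(x,x')$ among the words whose label differs from that of $x$. The oracle breaks ties. ``Polynomially many'' means polynomial in $\|U\|$.\footnote{In~\cite{MSZ}, the bound may also depend on the length of the longest response. We do not allow this, since a learner can provoke long responses by asking long queries.}

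We use the distance functions from~\cite{MSZ}. The edit distance $d_e$ counts insertions, deletions, and substitutions. A function $d$ is \emph{length-compatible} if $\bigl||z|-|x|\bigr|>\bigl||y|-|x|\bigr|$ implies $d(x,z)>d(x,y)$. One such function is the shortlex distance $d_{\mathrm{slex}}(x,y)$. It equals $\bigl||x|-|y|\bigr|$ if the lengths differ. Otherwise it is the absolute difference of the lexicographic ranks of $x$ and $y$ in $\Sigma^{|x|}$, divided by $q^{|x|}$.

The following is a one-pass version of the distilling procedure of~\cite{MSZ}.

\begin{lemma}\label{lem:distill}
Given $x\in L=SI(U)$, one can find a generator $u\sqsubseteq x$ with $|x|$ membership queries. If $L$ has order $n$, then a first generator can be found with $O(n)$ membership queries.
\end{lemma}

\begin{proof}
Visit each letter of $x$ once, and delete it if the current word remains in $L$. As $L$ is upward closed, a deletion that was refused would still be refused at the end. The result is therefore minimal in $L$. For the second claim, let the word $z$ contain each letter once, query $z,z^2,\dots$, and distill the first positive word. This is at most $z^n$, which covers $\Sigma^{\le n}$. \qed
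\end{proof}

\section{Learning from Membership Queries}

In Sections~\ref{sec:random} and~\ref{sec:universal}, $W$ is a non-empty set of at most $m$ non-empty words, each of length at most $n$. One may think of $W$ as the set of generators found so far.

\begin{definition}
A word $v$ is \emph{eligible} if $v\notin SI(W)$, $|v|\le n$, and $|v|\le|w|+k$ for all $w\in W$. A pair $(y,i)$ is \emph{crossing} if $y\in SI(W)$ and $y-i\notin SI(W)$.
\end{definition}

\subsection{Random Superwords}\label{sec:random}

The leftmost embedding of $v$ into $y\in SI(v)$ gives a unique factorization
\[
y=g_1\,v(1)\,g_2\,v(2)\cdots g_{|v|}\,v(|v|)\,g_{|v|+1}
\]
in which $g_j$ avoids the letter $v(j)$ for $j\le|v|$. We call the words $g_j$ \emph{gaps}. The last gap is the \emph{tail}, and the others are \emph{inner} gaps. For $0<s<1/q$, we always write
\[
p=1-(q-1)s>1/q\qquad\text{and}\qquad\theta=1-qs=p-s .
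\]
Define a probability distribution on $SI(v)$ by
\[
P_{v,s}(y)=p^{|v|}\,\theta\,s^{|y|-|v|}.
\]
Under $P_{v,s}$ the gaps are independent, and a gap in which $c$ letters are allowed equals $g$ with probability $(1-cs)s^{|g|}$. Equivalently, $y$ is generated from left to right. The letter that would extend the leftmost embedding of $v$ has probability $p$, and each other letter has probability $s$. Once $v$ is embedded, each letter has probability $s$, and the word ends with probability $\theta$.

The formula for $P_{v,s}$ involves $v$ only through its length. This reflects the classical fact that equally long words have equally many superwords of each length~\cite{CS}. For eligible $v$ and $w\in W$, it gives
\begin{equation}\label{eq:compare}
P_{v,s}(y)=(p/s)^{|v|-|w|}P_{w,s}(y)\le s^{-k}P_{w,s}(y)\quad\text{for }y\in SI(v)\cap SI(w).
\end{equation}

Put $\eta=1/(16qn)$, and let $I$ be the interval of all $s$ with $s\ge\eta$ and $\theta\ge\eta$. For $s\in I$, the length of an inner gap has second moment $O(1)$, and that of the tail has second moment $O(n^2)$. Hence $\mathbb E|y|^2=O(n^2)$ under $P_{v,s}$ whenever $|v|\le n$.

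Fix an eligible $v$. For a crossing pair $(y,i)$ with $y\in SI(v)$, define its \emph{flow} by
\[
F_s(y,i)=\begin{cases}
P_{v,s}(y)/(sp)&\text{if position $i$ lies in an inner gap,}\\
P_{v,s}(y)/(s\theta)&\text{if position $i$ lies in the tail.}
\end{cases}
\]
All other pairs have flow $0$. Note that $F_s(y,i)>0$ implies $y-i\in SI(v)\setminus SI(W)$. The next lemma rests on an analogue for words of the Margulis--Russo formula~\cite{Russo}.

\begin{lemma}\label{lem:flow}
For every eligible $v$, the total flow $\int_I\sum_{(y,i)}F_s(y,i)\,ds$ is at least $3/4$. If $P_{v,s}(E_s)\le\epsilon$ for all $s\in I$, then the pairs with $y\in E_s$ contribute $O(n^3\sqrt\epsilon)$ to it.
\end{lemma}

\begin{proof}
Write $P=P_{v,s}$, let $h$ be the indicator of $SI(W)$, and let $f(s)=\sum_yh(y)P(y)$. Let $c_j$ be the number of letters allowed in gap $j$. Deleting a letter from a gap of $y$ leaves the rest of the factorization unchanged, and $P(y-i)=P(y)/s$. Conversely, a word whose $j$th gap is $g_j$ arises from exactly $c_j(|g_j|+1)$ pairs $(y,i)$ with $i$ in gap $j$. Since $h(y)-h(y-i)$ is the indicator of crossing,
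\begin{align*}
\sum_{(y,i)}F_s(y,i)&=\sum_yh(y)P(y)\sum_j\frac{|g_j|/s-c_j(|g_j|+1)}{1-c_js}\\
&=\sum_yh(y)P(y)\sum_j\Bigl(\frac{|g_j|}{s}-\frac{c_j}{1-c_js}\Bigr)=f'(s).
\end{align*}
All series here converge absolutely and uniformly on $I$.

At the left end of $I$ we have $f(s)\le1-P(v)\le(n+1)q\eta\le1/8$. At the right end, where $\theta=\eta$, the tail alone covers a given $w\in W$ with probability
\[
\sum_{g\in SI(w)}\theta s^{|g|}=(s/p)^{|w|}=(1-\theta/p)^{|w|}\ge1-qn\eta=15/16 .
\]
This proves the first claim. For the second, use $F_s(y,i)\le\eta^{-2}P(y)$ and the Cauchy--Schwarz bound $\sum_{y\in E_s}|y|P(y)\le(\epsilon\,\mathbb E|y|^2)^{1/2}$. \qed
\end{proof}

To obtain the exact exponent of $n$, we need two more facts. The first says that, for small $\theta$, a single deletion rarely leads out of $SI(w)$.

\begin{lemma}\label{lem:boundary}
Let $y$ be drawn from $P_{w,s}$, and let $\ell\ge0$ be an integer. The probability that $|y|>\ell$ and $y-(|y|-\ell)\notin SI(w)$ is at most $\theta\Pr(|y|\ge\ell)$.
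\end{lemma}

\begin{proof}
The words $y$ with $|y|>\ell$ and $y-(|y|-\ell)\in SI(w)$ arise, each exactly once, by inserting a letter before the last $\ell$ letters of a word in $SI(w)$. Their total probability is thus $qs\Pr(|y|\ge\ell)$. Subtract this from $\Pr(|y|>\ell)\le\Pr(|y|\ge\ell)$. \qed
\end{proof}

The second fact is a standard bound from Bayesian sequence prediction (see, e.g.,~\cite{HM}); the appendix contains a proof. Let $P,Q$ be distributions on $\Sigma^*$ under which every word has positive probability of being a prefix. Given a prefix $\pi$, each of them induces a distribution of the next symbol, which is a letter or the end of the word. Let $\tau(\pi)$ be the total variation distance of these two distributions, and put
\[
D_{P,Q}(y)=\sum_{i=1}^{|y|}\tau\bigl(y(1)\cdots y(i-1)\bigr)^2 .
\]

\begin{lemma}\label{lem:predict}
For all $\gamma,\Lambda>0$, the set of words $y$ with $Q(y)\ge\gamma P(y)$ and $D_{P,Q}(y)>\Lambda$ has $P$-probability at most $\gamma^{-1/2}e^{-\Lambda/2}$.
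\end{lemma}

\subsection{Small Universal Sets}\label{sec:universal}

We first cover the eligible words fractionally, in such a way that most of the weight spent on $w\in W$ serves only words close to $w$. Let $C$, and then $C'$, be sufficiently large integers depending on $q$ and $k$. Put $\Lambda=C\lceil\log_2(2mn)\rceil$, $J=\lfloor\log_2(1/\eta)\rfloor$, and
\[
\lambda_0=C'\Lambda^2n^\kappa,\qquad\lambda_j=C'\Lambda\lceil4^{-j}n\rceil\quad(1\le j\le J).
\]
For $0\le j\le J$, let $B_j(w)=\{v\in\Sigma^{\le n}\mid d_e(v,w)\le4^{j+1}\Lambda\}$. Finally, let $X$ be the set of words outside $SI(W)$ of length at most $17qn\Lambda$.

\begin{lemma}\label{lem:cover}
For $w\in W$ and $0\le j\le J$, there are measures $\mu_{w,j}$ on $X$, of total mass at most $\lambda_j$, such that every eligible $v$ satisfies
\[
\sum_{(w,j):\,v\in B_j(w)}\mu_{w,j}\bigl(SI(v)\bigr)\ge\frac12 .
\]
\end{lemma}

\begin{proof}
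Let $Q_s=|W|^{-1}\sum_{w\in W}P_{w,s}$ and $s_*=1/(128q\Lambda)$. Call position $i$ of $y$ \emph{surprising} if, under $Q_s$, the letter $y(i)$ has conditional probability at most $1/2$ given the preceding letters. To each crossing pair $(y,i)$ with $w\sqsubseteq y$ and $|y|\le17qn\Lambda$, assign the weight
\[
G_{w,s}(y,i)=\frac{P_{w,s}(y)}{s^{k+1}}\Bigl(q\,[s>s_*\text{ or $i$ is surprising}]+\frac1\theta\,\bigl[|y|-i<\Lambda/\theta\bigr]\Bigr).
\]
The intervals $I_j=\{s\in I\mid2^{-j-1}<\theta\le2^{-j}\}$, $0\le j\le J$, partition $I$. Define
\[
\mu_{w,j}(x)=\int_{I_j}\ \sum_{(y,i):\,y-i=x}G_{w,s}(y,i)\,ds .
\]

\textbf{Step 1: the total mass.}
Fix $w$ and $s$. Every weighted pair satisfies $y-i\notin SI(w)$. The second term of $G_{w,s}$ involves at most $2\Lambda/\theta$ values of $|y|-i$, so by Lemma~\ref{lem:boundary} it contributes at most $2\Lambda s^{-k-1}/\theta$.

If $s>s_*$, then summing Lemma~\ref{lem:boundary} over $\ell$ shows that the first term contributes at most $qs^{-k-1}\theta(\mathbb E|y|+1)=O(\Lambda s^{-k}\theta n)$.

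Now let $s\le s_*$, so that $p>\theta\ge1/2$. The number of surprising positions of $y\in SI(w)$ is at most
\[
\log_2\frac1{Q_s(y)}\le\log_2m+|w|\log_2\frac1p+\log_2\frac1\theta+(|y|-|w|)\log_2\frac1s .
\]
Under $P_{w,s}$, the mean of $|y|-|w|$ is $|w|(q-1)s/p+qs/\theta=O(ns)$. Since $ns\ge1/(16q)$, the mean of the right-hand side is $O(ns\Lambda)$. So the first term again contributes $O(\Lambda s^{-k}\theta n)$.

Altogether, $\sum G_{w,s}(y,i)=O\bigl(\Lambda s^{-k}(\theta n+1/(s\theta))\bigr)$. On $I_0$ this is $O(\Lambda ns^{-k})$, which integrates to $O(\Lambda^2n^\kappa)$. For $j\ge1$, the interval $I_j$ has length at most $2^{-j}$, and $s\ge1/(2q)$ on it, so the integral is $O(\Lambda(4^{-j}n+1))$. Thus $\mu_{w,j}$ has mass at most $\lambda_j$.

\textbf{Step 2: discarding atypical words.}
Fix an eligible $v$ and its flow. Call $y\in SI(v)\cap SI(W)$ \emph{typical} for $s$ if
\begin{enumerate}
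\item[(a)] its inner gaps w.r.t.\ $v$ have length at most $\Lambda$, and its tail has length at most $\Lambda/\theta$;
\item[(b)] $D_{P_{v,s},Q}(y)\le\Lambda$ for $Q=Q_s$, and also for $Q=P_{w,s}$ whenever $w\in W$ and $w\sqsubseteq y$.
\end{enumerate}
Condition (a) implies $|y|\le n(\Lambda+1)+\Lambda/\eta\le17qn\Lambda$. It fails with probability at most $(n+1)e^{-\Lambda/q}$. By~\eqref{eq:compare}, Lemma~\ref{lem:predict} applies to each $Q$ in (b) with $\gamma=\eta^k/m$. Hence the words of $SI(W)$ violating (b) have probability at most $(m+1)(m\eta^{-k})^{1/2}e^{-\Lambda/2}$. For large $C$, Lemma~\ref{lem:flow} shows that the pairs with atypical $y$ carry total flow at most $1/8$. We discard them.

\textbf{Step 3: discarding unsurprising deletions.}
Consider a pair $(y,i)$ for which $s\le s_*$, $y$ is typical, and $i$ lies in an inner gap but is not surprising. Let $x=y-i$, and let $\pi$ be the common prefix of $x$ and $y$ of length $i-1$. Given $\pi$, the letter $y(i)$ has probability $s\le1/4$ under $P_{v,s}$, and more than $1/2$ under $Q_s$. So $\tau(\pi)>1/4$ for these two distributions.

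By (b), $\pi$ is one of the $16\Lambda$ shortest prefixes of $x$ with $\tau>1/4$. Moreover, $\pi$ determines $y(i)$, since only one letter can have probability above $1/2$. For fixed $s$, each $x$ therefore arises from at most $16\Lambda$ such pairs. Each of them has flow at most $P_{v,s}(x)/p\le qP_{v,s}(x)$. Their total flow is thus at most $16q\Lambda s_*=1/8$, and we discard them too.

\textbf{Step 4: the remaining flow.}
By Lemma~\ref{lem:flow}, flow at least $1/2$ remains. Let $(y,i)$ be a remaining pair of positive flow at $s\in I_j$, and choose $w\in W$ with $w\sqsubseteq y$. Then $y-i$ covers $v$. Also $F_s(y,i)\le G_{w,s}(y,i)$, by~\eqref{eq:compare} together with Step~3 if $i$ lies in an inner gap, and together with (a) if it lies in the tail.

It remains to check that $v\in B_j(w)$. Suppose a position of $y$ is used by exactly one of the leftmost embeddings of $v$ and $w$. Its letter then has conditional probability $p$ under one of $P_{v,s},P_{w,s}$, and $s$ under the other. So it contributes at least $\theta^2$ to $D_{P_{v,s},P_{w,s}}(y)$. By (b), there are at most $\Lambda/\theta^2$ such positions. Hence $d_e(v,w)\le\Lambda/\theta^2\le4^{j+1}\Lambda$. \qed
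\end{proof}

We round this fractional cover greedily, in the manner of Lov\'asz~\cite{Lov}, but measure progress separately in each ball. Let $H(c)=1+\frac12+\dots+\frac1c$, with $H(0)=0$. For a set $R$ of eligible words, put
\[
\Phi(W,R)=\sum_{w\in W}\sum_{j=0}^J\lambda_j\,H\bigl(|R\cap B_j(w)|\bigr).
\]
We have $\ln|B_j(w)|=O(\min\{n,4^j\Lambda^2\})$, as $B_j(w)\subseteq\Sigma^{\le n}$ and each edit can be chosen in $O(n)$ ways. The term $j=0$ is thus $O(n^\kappa\Lambda^4)$, and each of the other $O(\Lambda)$ terms is $O(n\Lambda^3)$. Consequently,
\begin{equation}\label{eq:potential}
\text{each $w\in W$ contributes }O(n^\kappa\Lambda^4)\text{ to }\Phi(W,R).
\end{equation}

\begin{lemma}\label{lem:greedy}
For every non-empty set $R$ of eligible words, there is an $x\in X$ such that removing from $R$ all words covered by $x$ lowers $\Phi(W,R)$ by at least $1/2$.
\end{lemma}

\begin{proof}
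Let $c_{w,j}=|R\cap B_j(w)|$. Give $v\in R$ the weight
\[
\omega(v)=\sum_{(w,j):\,v\in B_j(w)}\lambda_j/c_{w,j},
\]
and let $\mu$ be the sum of those $\mu_{w,j}$ for which $c_{w,j}>0$. The mass of $\mu$ is at most $\sum_{c_{w,j}>0}\lambda_j=\omega(R)$. By Lemma~\ref{lem:cover}, every $v\in R$ has $\omega(v)>0$ and $\mu(SI(v))\ge1/2$. Therefore
\[
\sum_{x\in X}\mu(x)\,\omega(\{v\in R\mid v\sqsubseteq x\})\ge\omega(R)/2>0,
\]
and some $x$ covers weight at least $1/2$. Since $H(c)-H(c-\ell)\ge\ell/c$ for $0\le\ell\le c$, the potential drops by at least the weight removed. \qed
\end{proof}

Applying Lemma~\ref{lem:greedy} repeatedly, starting from $R=\Sigma^n\setminus SI(W)$, and using~\eqref{eq:potential}, we obtain:

\begin{theorem}\label{thm:universal}
Let $W\subseteq\Sigma^+$ consist of $m\ge1$ words with lengths between $n-k$ and $n$. Then there is a $(\Sigma^n\setminus W)$-universal set of $O(mn^\kappa\log^4(2mn))$ words, each of length $O(n\log(2mn))$.
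\end{theorem}

\subsection{The Learners}

Querying a fresh universal set after each new generator would cost another factor of $m$. The potential $\Phi$ lets us avoid this. The case $k=0$ of the following theorem answers the question of~\cite{MSZ}.

\begin{theorem}\label{thm:main}
There is a deterministic learner for $\mathcal L_k$ that identifies every target of order $n$ with $m$ generators from $O(mn^{\max\{k,1\}}\log^4(2mn))$ membership queries, each of length $O(n\log(2mn))$. The learner knows neither $m$ nor $n$.
\end{theorem}

\begin{proof}
Let the target be $SI(U)$. The learner finds a generator $u_0$ by Lemma~\ref{lem:distill} and sets $W=\{u_0\}$. In the definitions above, it uses $|u_0|+k$ in place of $n$; this number lies between $n$ and $n+k$. In place of $m$, it uses the least power of two $\hat m\ge|W|$.

Initially, $R$ is the set of all eligible words. While $R\ne\emptyset$, the learner finds a word $x$ as in Lemma~\ref{lem:greedy} by exhaustive search, and queries it.
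\begin{itemize}
\item If the answer is $0$, it removes from $R$ all words covered by $x$.
\item If the answer is $1$, it distills $x$ into a generator, which is new because $x\notin SI(W)$. It adds this generator to $W$, and removes from $R$ all words that are no longer eligible.
\end{itemize}
Words of $U\setminus W$ are eligible and are not covered by any negative query. Hence $U\setminus W\subseteq R$ throughout, and $W=U$ once $R$ is empty.

Consider a period in which $\hat m$ is constant. By~\eqref{eq:potential}, the potential at its start plus all increases during it amounts to $O(\hat mn^\kappa\log^4(2mn))$. Each negative answer lowers the potential by at least $1/2$. Summing over the powers of two $\hat m<2m$ gives the claimed bound for the negative answers in the loop. The $m-1$ positive answers and their distillations cost $O(mn\log(2mn))$ queries. \qed
\end{proof}

Exhaustive search can be replaced by sampling. Omitting the test for surprising positions makes the weights $G_{w,s}$ independent of the other generators, at the price of a factor $n$ when $k\ge1$. The proof is in the appendix.

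\begin{theorem}\label{thm:random}
There is a randomized learner for $\mathcal L_k$ with the following property. Given only $\delta\in(0,1)$, with probability at least $1-\delta$ it identifies a target of order $n$ with $m$ generators from $O(mn^{k+1}\log^3(2mn/\delta))$ membership queries, in time polynomial in $m$, $n$, and $\log(1/\delta)$.
\end{theorem}

\subsection{Lower Bounds}\label{sec:lower}

Our lower bounds hold for randomized learners too. Here, a learner identifies $L$ with $N$ queries if, for every oracle for $L$, with probability at least $2/3$ it conjectures $L$ after at most $N$ queries. We use a standard adversary argument, which applies to both types of query.

\begin{lemma}\label{lem:adversary}
Let $A$ be a finite set disjoint from a language $L$. Suppose that each answer of some oracle for $L$ is also valid for $L\cup\{v\}$, for all but at most $c$ words $v\in A$. If a learner identifies every $L\cup\{v\}$, $v\in A$, and identifies $L$ with $N$ queries, then $N\ge|A|/(3c)$.
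\end{lemma}

\begin{proof}
Run the learner with this oracle, and let $E$ be the event that it conjectures $L$ within $N$ queries. An oracle for $L\cup\{v\}$ may give the same answers whenever they are valid. So the probability that $E$ occurs and no answer rules out $v$ is at most $1/3$. Hence each $v$ is ruled out by one of the first $N$ answers with probability at least $1/3$, which gives $cN\ge|A|/3$. \qed
\end{proof}

The hard instances are modeled on those of~\cite{AC}. Fix letters $a<b$, put $t=k+2$, and let $r\ge t$. The word $b^{r-1}$ has $r$ \emph{slots} $0,\dots,r-1$, where slot $i$ is preceded by $i$ letters $b$. For a set $T$ of slots, let $z_T$ be the word obtained by inserting one $a$ into each slot in $T$. Call $T$ \emph{rainbow} if its elements are pairwise incongruent modulo $t$. Define
\begin{align*}
W_r&=\bigl(SI(b^{r-1})\cap\Sigma^{r+1}\bigr)\setminus\{z_T\mid T\text{ rainbow},\ |T|=2\},\\
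A_r&=\{z_T\mid T\text{ rainbow},\ |T|=t\}.
\end{align*}
Then $|W_r|=\Theta(r^2)$ and $|A_r|\ge\lfloor r/t\rfloor^t$. The words in $A_r$ have length $r+1+k$.

\begin{lemma}\label{lem:hard}
A word in $SI(b^{r-1})$ of length at least $r+1$ lies outside $SI(W_r)$ iff it equals $z_T$ for a rainbow set $T$. In particular, each $v\in A_r$ lies outside $SI(W_r)$, and $SI(W_r)\cup\{v\}=SI(W_r\cup\{v\})\in\mathcal L_k$.
\end{lemma}

\begin{proof}
If $T$ is rainbow, then every scattered subword of $z_T$ of length $r+1$ that covers $b^{r-1}$ has the form $z_{T'}$ with $T'\subseteq T$. So it is not in $W_r$. In any other word, fix an embedding of $b^{r-1}$. At least two letters remain, and they include either a letter other than $a$, or two letters $a$ in congruent (possibly equal) slots. Keeping $b^{r-1}$ and two suitable remaining letters gives a member of $W_r$. Finally, rainbow sets have at most $t$ elements, so every proper superword of $v\in A_r$ lies in $SI(W_r)$. \qed
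\end{proof}

\begin{theorem}\label{thm:lowerMQ}
Every learner for $\mathcal L_k$ needs
\begin{enumerate}
\item[(i)] $\Omega(mn)$ membership queries on some target with $m$ generators of length $n$, for all large $n$ and all $1\le m\le q^{n/2}$;
\item[(ii)] $\Omega(n^{k+2})=\Omega(mn^k)$ membership queries on a target of order $n$ with $m=\Theta(n^2)$ generators, for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) There are $\binom{q^n}{m}\ge q^{mn/2}$ such targets. For fixed random choices, at most $2^N$ of them are identified within $N$ queries. Hence $2^N\ge\frac23q^{mn/2}$.

(ii) Apply Lemma~\ref{lem:adversary} with $r=n-1$, $L=SI(W_r)$, $A=A_r$, and $c=1$. \qed
\end{proof}

By Lemma~\ref{lem:hard}, every $(\Sigma^{r+1+k}\setminus W_r)$-universal set contains $A_r$. For $k\ge1$, the exponent of $n$ in Theorem~\ref{thm:universal} therefore cannot be lowered either.

\section{Learning from Contrastive Queries}

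Theorems~\ref{thm:main} and~\ref{thm:random} hold for contrastive queries w.r.t.\ every distance function, since the learner can ignore the contrastive examples. We now show that these examples do not remove the dependence of the exponent on $k$.

Say that $x\notin L$ \emph{exposes} $v$ if $d(x,v)<d(x,z)$ for all $z\in L$. Suppose an oracle for $L$ returns $x'$ on query $x$, and let $v\notin L$. The same answer is valid for $L\cup\{v\}$ unless $v\in\{x,x'\}$ or $x$ exposes $v$. Only one of $x,x'$ lies outside $L$. So, if no word exposes more than $c-1$ members of $A$, then Lemma~\ref{lem:adversary} applies.

\begin{theorem}\label{thm:lowerCQ}
Theorem~\ref{thm:lowerMQ}(ii) also holds for contrastive queries w.r.t.\ $d_e$ or $d_{\mathrm{slex}}$.
\end{theorem}

\begin{proof}
Let $L=SI(W_r)$. We show that each $x\notin L$ exposes at most one word of $A_r$. All claims about membership in $L$ follow from Lemma~\ref{lem:hard}.

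\textbf{Case 1: $d=d_e$.}
Let $v\in A_r$ with $v\ne x$, and take a cheapest alignment turning $x$ into $v$. We reach a word of $L$ at no greater cost, so that $v$ is not exposed.

If the alignment deletes a letter, keep that letter. If it substitutes a letter, insert the new letter next to the old one instead. Either change yields a proper superword of $v$. Otherwise there are only insertions. If an $a$ is inserted, insert $b$ instead, which yields a word with $r$ letters $b$. If only letters $b$ are inserted, move one of them across an $a$ that borders its run. The slot of this $a$ changes by one, and so becomes congruent to the slot of another $a$.

\textbf{Case 2: $d=d_{\mathrm{slex}}$.}
As $L$ contains words of every length from $r+1$ on, $x$ exposes no word of $A_r$ unless $|x|=r+1+k$. If such an $x$ exposes two words $v<v'$ of $A_r$, then no word of this length lexicographically between them lies in $L$.

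Write $v=\pi ay$ and $v'=\pi by'$. If $y$ contains an $a$, then $\pi ab^{|y|}$ lies between them and has at least $r$ letters $b$. Otherwise, the last letters $a$ of $v$ and $v'$ occupy distinct congruent slots, so $y'$ begins with $b$. Then $\pi bab^{|y|-1}$ lies between $v$ and $v'$, and has two letters $a$ in congruent slots. In both cases we have found a word of $L$, a contradiction. \qed
\end{proof}

An arbitrary length-compatible distance could be tailored to $W_r$. Adding random generators overcomes this, with a smaller exponent; see the appendix.

\begin{proposition}\label{prop:compatible}
Let $k\ge2$ be even and let $d$ be length-compatible. For all large $r$, there is a set $W'\subseteq\Sigma^{r+1}$ of $O(r^2)$ words with the following property. Every learner for the ideals in $\mathcal L_k$ with shortest generator length $r+1$ needs $\Omega(r^{k/2+1})$ contrastive queries w.r.t.\ $d$ on $SI(W')$.
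\end{proposition}

We can now say exactly which restrictions on the spread permit efficient learning.

\begin{corollary}
For $\sigma:\mathbb N\to\mathbb N$, let $\mathcal L_\sigma$ be the class of ideals $SI(U)$ of spread at most $\sigma(\min_{u\in U}|u|)$. Let $d$ be length-compatible or the edit distance. The following are equivalent:
\begin{enumerate}
\item[(i)] $\sigma$ is bounded;
\item[(ii)] $\mathcal L_\sigma$ is learnable from polynomially many membership queries;
\item[(iii)] $\mathcal L_\sigma$ is learnable from polynomially many contrastive queries w.r.t.\ $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose $\sigma$ is unbounded and $O(\|U\|^c)$ contrastive queries suffice. Choose an even $k\ge2$ with $k/2+1>3c$. There are infinitely many $r$ with $\sigma(r+1)\ge k$. For these $r$, the targets used in Theorem~\ref{thm:lowerCQ} and Proposition~\ref{prop:compatible} belong to $\mathcal L_\sigma$ and have size $O(r^3)$. They require $\Omega(r^{k/2+1})$ queries, a contradiction. \qed
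\end{proof}

\section{Conclusions}

Shuffle ideals of bounded spread can be learned from polynomially many membership queries, whatever the number of generators. For spread at most $k$, the worst-case cost per generator is $n^{\max\{k,1\}}$, up to logarithmic factors. For $k\ge1$, contrastive examples under the shortlex or edit distance do not lower this exponent.

Two questions remain. First, the contrastive learners of~\cite{MSZ} are both deterministic and polynomial-time, whereas each of our learners has only one of these properties. We do not know whether small universal sets can be built in deterministic polynomial time. Second, our lower bound for $k\ge2$ uses $\Theta(n^2)$ generators, and better upper bounds may hold for targets with far fewer.

\appendix
\section{Deferred Proofs}

\subsection*{Proof of Lemma~\ref{lem:predict}}

Fix a prefix $\pi$. Let $(a_\xi)$ and $(b_\xi)$ be the two distributions of the next symbol $\xi$, and put $\rho=\sum_\xi\sqrt{a_\xi b_\xi}$. By the Cauchy--Schwarz inequality,
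\[
2\tau(\pi)=\sum_\xi\bigl|\sqrt{a_\xi}-\sqrt{b_\xi}\bigr|\bigl(\sqrt{a_\xi}+\sqrt{b_\xi}\bigr)\le\sqrt{(2-2\rho)(2+2\rho)} .
\]
Thus $\rho\le\sqrt{1-\tau(\pi)^2}\le e^{-\tau(\pi)^2/2}$. The numbers $\sqrt{a_\xi b_\xi}\,e^{\tau(\pi)^2/2}$ therefore sum to at most $1$, and can serve as next-symbol probabilities of a process that may abort. This process outputs $y$ with probability at least $\sqrt{P(y)Q(y)}\,e^{D_{P,Q}(y)/2}$. For $y$ in the set considered, that is at least $\gamma^{1/2}e^{\Lambda/2}P(y)$. Summing over these $y$ proves the claim. \qed

\subsection*{Proof of Theorem~\ref{thm:random}}

We assume that the learner can draw uniformly from any range of integers. Let the target be $L=SI(U)$. The learner first finds a generator $u_0$ and, as before, uses $|u_0|+k$ in place of $n$.

\textbf{Batches.}
Let $\Lambda_0=C\lceil\log_2(2n)\rceil$. For $w\in U$, $y\in SI(w)$ with $|y|\le17qn\Lambda_0$, and $1\le i\le|y|$, put
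\[
\nu_w(y,i)=\int_I\frac{P_{w,s}(y)}{s^{k+1}}\Bigl(q+\frac1\theta\,\bigl[|y|-i<\Lambda_0/\theta\bigr]\Bigr)ds .
\]
These weights sum to at most $\int_Is^{-k-1}O(n+\Lambda_0/\theta^2)\,ds=O(n^{k+1}\Lambda_0)$.

Each weight depends only on $|w|$, $|y|$, and $i$. It is at least $2^{-\mathrm{poly}(n)}$, and is a sum of two integrals of Laurent polynomials with rational coefficients over rational intervals. So it can be rounded up, by a factor of at most $2$, to a rational number in polynomial time. The words of a given length in $SI(w)$ can be counted and sampled uniformly by dynamic programming over the leftmost embedding. Hence one can draw $(y,i)$ with probability proportional to its rounded weight in polynomial time. The result of such a draw is the word $y-i$.

A \emph{batch} for $w$ consists of $\lceil2\beta_w\rceil$ independent draws, where $\beta_w$ is the sum of the rounded weights. Each pair then occurs at least $2\nu_w(y,i)$ times in expectation. We claim:
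\begin{quote}
$(*)$ Let $\emptyset\ne W\subsetneq U$ and $v\in U\setminus W$. If one batch is drawn for each $w\in W$, then the expected number of results in $SI(v)\setminus SI(W)$ is at least $1$.
\end{quote}
Indeed, $v$ is eligible. As in Step~2 of the proof of Lemma~\ref{lem:cover}, the pairs violating condition (a), with $\Lambda_0$ in place of $\Lambda$, carry flow at most $1/8$. By~\eqref{eq:compare}, the flow of any other crossing pair is at most the integrand of $\nu_w(y,i)$, for any $w\in W$ with $w\sqsubseteq y$. So $(*)$ follows from Lemma~\ref{lem:flow}.

\textbf{The learner.}
Start with $W=\{u_0\}$ and $K=\lceil\ln(4/\delta)\rceil$, and proceed in passes. In a pass, process each $w\in W$ once, including those added during the pass. To process $w$, draw $K$ fresh batches for it. Query each result that lies outside the current $SI(W)$. After a positive answer, distill the word and add the new generator to $W$. If a pass adds no generator, output $SI(W)$. Otherwise, double $K$ and start another pass.

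\textbf{Correctness.}
For the analysis, imagine that the $K$ batches for every $u\in U$ are drawn at the start of the pass. Call a set $\emptyset\ne V\subsetneq U$ \emph{closed} if no result drawn for a member of $V$ lies in $L\setminus SI(V)$. At the end of a pass, $W$ is either closed or equal to $U$.

Let $\alpha(V)$ be the expected number of results in $L\setminus SI(V)$ when one batch is drawn for each member of $V$. By $(*)$, $\alpha(V)\ge1$. By independence, $V$ is closed with probability at most $e^{-K\alpha(V)}$. A wrong output requires that the set $W$ held at the start of some pass is closed in that pass. This has total probability at most $\sum_{j\ge1}(\delta/4)^j\le\delta/3$.

\textbf{Counting sets with small $\alpha$.}
We bound the number of such sets by generating each of them with noticeable probability, in the spirit of Karger's treatment of small cuts~\cite{Karger}. Take one batch for each $u\in U$, and let $M=O(mn^{k+1}\Lambda_0)$ be the total number of draws. A \emph{trial} picks one of these $M$ draws uniformly and performs it. Put $\ell=2\lceil\ln(2m)\rceil$ and fix an integer $j\ge1$. Make $j\ell$ independent trials, and output the set of all $u\in U$ that are covered by none of the results.

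Let $V$ satisfy $j\le\alpha(V)<j+1$. Call a trial \emph{good} if its draw belongs to a member of $V$ and its result lies in $L\setminus SI(V)$. This has probability $\alpha(V)/M\ge1/M$. Condition on all trials being good. Then no member of $V$ is covered. By $(*)$, each trial independently covers a given $v\in U\setminus V$ with probability at least $1/\alpha(V)\ge1/(2j)$. So all of $U\setminus V$ is covered with probability at least $1-me^{-\ell/2}\ge1/2$.

Thus $V$ is output with probability at least $M^{-j\ell}/2$. It follows that at most $2M^{j\ell}$ sets $V$ satisfy $j\le\alpha(V)<j+1$.

\textbf{The number of queries.}
Let $K^*=\ell\ln M+\ln(8/\delta)$. In a pass with $K\ge K^*$, a closed set exists with probability at most
\[
\sum_{j\ge1}2\bigl(M^\ell e^{-K}\bigr)^j\le\sum_{j\ge1}2(\delta/8)^j\le\delta/3 .
\]
The first such pass has $K\le2K^*$. If no set is closed in it, then it ends with $W=U$, and at most one more pass follows. With probability at least $1-\delta$, the learner is therefore correct and makes at most $8K^*M$ draws. Distilling costs a further $O(mn\Lambda_0)$ queries. The total is $O(mn^{k+1}\log^3(2mn/\delta))$, and each draw and each query takes polynomial time. \qed

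\end{document}
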